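# Separating Deep-Transition Architectures from the Delayed Recurrent Neural Network: A Strict Hierarchy of Recurrent Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A stacked recurrent neural network (RNN) can be flattened into one layer by delaying its output. We ask whether delay can also replace layers inside the recurrent loop, and prove that it cannot, even approximately. On every architecture of recurrent depth $\rho>0$ we construct one tanh network whose output, on long sequences of independent uniform inputs, no network of smaller recurrent depth predicts appreciably better than the constant zero. The shallower network may have any width, any number of stacked layers, any delay, any readout and arbitrary real weights, chosen anew for each sequence length. It may be a tanh RNN, a ReLU RNN, an LSTM, a GRU or a state-space model. It follows that an architecture can be flattened into a delayed RNN exactly when its recurrent depth is at most one. The proof rests on an exact tradeoff: for a network with $L$ layers in its loop, summarizing $\tau$ inputs in $N$ real numbers takes depth $L(\tau-N)$, and with one layer fewer the summary eventually becomes useless.

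## 1 Introduction

An RNN can be made deeper in two ways. Layers can be stacked, each reading the one below. They can also be placed inside the recurrent loop, as in deep-transition RNNs (Pascanu et al., 2014), micro-steps (Graves, 2016), recurrent highway networks (Zilly et al., 2017) and gated feedback networks (Chung et al., 2015). The second way is expensive, because $L$ layers in the loop multiply the sequential running time by $L$. Zhang et al. (2016) called the number of layers traversed per timestep around a loop the *recurrent depth*, and found experimentally that increasing it can help. How much of it is needed remains under experimental study (Anokhin et al., 2026).

Turek et al. (2020) studied a cheaper source of depth. Their delayed RNN (d-RNN) is a single layer that answers $d$ steps late. They proved that every $k$-layer stacked RNN is a d-RNN with $d=k-1$. They also presented delay as an alternative to micro-steps, with additive rather than multiplicative cost, and suggested that d-RNNs can approximate networks with top-down feedback. If this held at all sequence lengths, layers inside the loop could always be exchanged for width and a fixed delay.

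Existing theory does not decide the question. On a fixed horizon, RNNs are universal approximators (Schäfer & Zimmermann, 2006), and feedforward depth separations only force a shallow network to be wide (Telgarsky, 2016). Depth results for recurrent models concern stacking (Levine et al., 2017; Lizaire et al., 2026; Zubić et al., 2026) or the gap between linear and non-linear recurrences (Merrill et al., 2026). The closest classical result is that of Kung (1976), who used degrees to limit the parallel speedup of exactly evaluated rational recurrences. Counting non-linearities along paths cannot suffice by itself, since for ReLU networks delay does remove recurrent depth (Section 3.2.1).

In this paper we prove that **recurrent depth is a strict hierarchy** for tanh networks. The deeper network is fixed first, and it then defeats shallower networks of every size. The separation holds on random inputs, with nearly the largest possible error, and uses no complexity assumption and no bound on weights or precision. To our knowledge, no width-independent separation between two positive recurrent depths was known for these networks. Together with a matching construction, the result determines which architectures are d-RNNs.

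## 2 Background

A single-layer RNN computes

$$\hat{\mathbf h}_t=f(\hat{\mathbf W}_x\mathbf x_t+\hat{\mathbf W}_h\hat{\mathbf h}_{t-1}+\hat{\mathbf b}_h),\qquad \hat{\mathbf y}_t=\hat{\mathbf W}_o\hat{\mathbf h}_t+\hat{\mathbf b}_o. \tag{1}$$

It is a d-RNN when its answer for position $t$ is $\hat{\mathbf y}_{t+d}$. A d-RNN with $L$ *micro-steps* applies $L$ such layers in succession between $\hat{\mathbf h}_{t-1}$ and $\hat{\mathbf h}_t$. In a *tanh network*, every unit applies either $\tanh$ or the identity. We use the linear units only to pass values along.

Following Zhang et al. (2016), an *architecture* $\mathcal A$ is a finite directed multigraph whose nodes are layers. Each edge $e=(u,v,\sigma)$ has an integer lag $\sigma\ge0$, and every cycle has positive total lag. There is one input node, without incoming edges, and one output node, without outgoing edges. Every node lies on a walk from the input to the output. A network on $\mathcal A$ has layers of any widths and computes

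$$\mathbf h^{v}_t=f_v\Big(\mathbf b_v+\sum_{e=(u,v,\sigma)}\mathbf W_e\,\mathbf h^{u}_{t-\sigma}\Big),\qquad t\ge1. \tag{2}$$

Here $\mathbf h^{\rm in}_t=\mathbf x_t$ and $\mathbf y_t=\mathbf h^{\rm out}_t$. For $t\le0$ the input is zero and the other layers have prescribed values. The *recurrent depth* is

$$\rho(\mathcal A)=\max_{\text{simple cycles}}\frac{\text{number of layers on the cycle}}{\text{total lag of the cycle}}, \tag{3}$$

or zero if there is no cycle. Every positive rational number occurs.

In all expectations below, the inputs $x_1,x_2,\dots$ are scalar, independent and uniform on $[-1,1]$. We call the network to be imitated the *teacher*, and the imitating network the *student*.

## 3 Recurrent Depth and Delay

### 3.1 Complexity

Turek et al. compare architectures by counting the non-linearities applied to an input element. We use the same count for students, but charge only for exponentials and logarithms.

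A *circuit* is a finite acyclic program with real inputs, real constants and real parameters $\theta$. Its gates are

$$+,\quad -,\quad \times,\quad \div,\quad \sqrt{a},\quad \mathbf 1[a>0],\quad \exp,\quad \log .$$

We set $a/0=0$, and $\sqrt a=\log a=0$ for $a\le0$. The *depth* of a circuit is the largest number of $\exp$ and $\log$ gates on a path. Thus tanh, sigmoid, SiLU and softmax have depth one. ReLU, products and layer normalization have depth zero.

A student is given by a circuit $C$, its *cell*, through

$$\hat{\mathbf h}_t=C(\hat{\mathbf h}_{t-1},x_t;\theta_t)\in\mathbb R^N. \tag{4}$$

The weights $\theta_t$ may change with $t$. A *prediction for position $t$* is any Borel function $\hat y$ of $\hat{\mathbf h}_t$ and all the later inputs. This includes every delay and every readout.

Let $D(n)$ be the depth of $n$ unrolled steps. Since $D$ is subadditive, the limit $r(C)=\lim_n D(n)/n$ exists. We call it the recurrent depth of the cell. A walk in a finite graph splits into cycles and a path of bounded length, which gives the following bounds for every width and every number of stacked layers.

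| Student | Bound on $r(C)$ |
|---|---|
| ReLU network on any architecture | $0$ |
| Stack of linear recurrences with input-dependent coefficients | $0$ |
| Stacked or delayed tanh RNN | $1$ |
| Stacked or delayed LSTM or GRU | $2$ |
| Tanh d-RNN with $L$ micro-steps | $L$ |
| Tanh network on $\mathcal A$ | $\rho(\mathcal A)$ |

### 3.2 Deeper Loops are not d-RNNs

Our main result separates every recurrent depth from all smaller ones.

**Theorem 1.** *Let $\mathcal A$ be an architecture with $\rho(\mathcal A)>0$, and let $0<\varepsilon<1/2$. There is a tanh network on $\mathcal A$, with scalar output $y_t$, that has the following property. For every cell $C$ with $r(C)<\rho(\mathcal A)$ there is a $T$ such that, for all $t\ge T$, all initial states and weights of the student, and every prediction $\hat y$ for position $t$,*

$$\mathbb E\,(y_t-\hat y)^2\ \ge\ \mathbb E\,y_t^2-\varepsilon,\qquad \mathbb E\,y_t^2\ \ge\ \tfrac12-\varepsilon .$$

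*Proof.* See Appendix A. ∎

The prediction $\hat y=0$ has error $\mathbb E\,y_t^2$, so the student gains at most $\varepsilon$ by reading its input. The horizon $T$ depends on the size and wiring of the cell. It does not depend on the weights, the delay or the readout. Training a separate student for each sequence length therefore does not help.

The converse follows from the retiming method of Leiserson & Saxe (1991), and extends the construction of Turek et al.

**Theorem 2.** *For an architecture $\mathcal A$ and an integer $L\ge1$, the following are equivalent.*

1. *$\rho(\mathcal A)\le L$.*
2. *Every tanh network on $\mathcal A$ is computed exactly by a tanh d-RNN with $L$ micro-steps, for some width and delay.*
3. *For every tanh network on $\mathcal A$ with scalar input and output, and every $\varepsilon>0$, some such d-RNN has mean squared error at most $\varepsilon$ at all positions.*

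*Proof.* See Appendix B. ∎

#### 3.2.1 Relation to Other Topologies

Stacked RNNs have $\rho=1$, with or without bottom-up skip connections, so they are d-RNNs. The top-down RNN of Zhang et al. (2016) has $\rho=2$. A $k$-layer network with the all-to-all connections of Chung et al. (2015) has $\rho=k$. Theorem 1 shows that a tanh d-RNN cannot approximate these architectures at all lengths when $k\ge2$. A delayed LSTM cannot approximate the all-to-all architecture when $k\ge3$.

The difference comes down to one timestep. In the weight matrix of Turek et al., the block above the diagonal connects layer $i+1$ at time $t$ to layer $i$ at time $t+2$. A top-down connection arrives at time $t+1$. No amount of width or delay makes up for this.

The situation is different for ReLU teachers. Their full state obeys $\mathbf z_t=F(\mathbf z_{t-1},\mathbf x_t)$ with $F$ continuous and piecewise linear. Brunck et al. (2026) proved that every such function is computed by two hidden ReLU layers. Applying this to two steps at once, as in look-ahead pipelining (Parhi & Messerschmitt, 1989), gives affine maps $A_i$ with

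$$\mathbf z_t=A_3\,\mathrm{ReLU}\big(A_2\,\mathrm{ReLU}(A_1(\mathbf z_{t-2},\mathbf x_{t-1},\mathbf x_t))\big).$$

A single recurrent layer can evaluate the inner ReLU at time $t$ and the outer one at time $t+1$. Then $\mathbf z_t$ is ready when it is needed, at time $t+2$. So delay one flattens every ReLU architecture (Appendix B treats the initialization). A proof of Theorem 1 must therefore use the analytic structure of $\tanh$.

### 3.3 Trading Memory for Depth

The teacher has a scalar state and $L$ layers in its loop:

$$s_t=\varphi(s_{t-1}+x_t),\qquad \varphi(u)=w_0+\sum_k w_k\tanh\!\big(\tanh^{\circ(L-1)}(u)+b_k\big). \tag{5}$$

The sum is finite, and $\tanh^{\circ j}$ is the $j$-fold composition. Only the last layer has more than one unit.

We cut the sequence after $\tau$ inputs and ask what the student can carry across the cut. A *summary* is a circuit $H(x_1,\dots,x_\tau;\theta)\in\mathbb R^N$ of any size. Its *depth from $x_1$* counts only paths that start at $x_1$. Let $\omega$ be any random element that is independent of $(x_1,\dots,x_\tau)$ and determines all later inputs. We consider predictions

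$$\hat y=g\big(H(x_1,\dots,x_\tau;\theta(\omega)),\ \omega\big), \tag{6}$$

where $g$ and $\theta(\cdot)$ are arbitrary measurable maps. The student may thus inspect the whole future before choosing its weights.

**Theorem 3.** *For every $L\ge1$ and $0<\varepsilon<1/2$ there is a function $\varphi$ of the form (5), with $\varphi([-2,2])\subseteq[-1,1]$, such that the following holds. Fix $s_0\in[-1,1]$ and $\tau>N\ge1$. Then $\mathbb E\,s_t^2\ge\frac12-\varepsilon$ for all $t\ge1$, and:*

*(a) For every summary whose depth from $x_1$ is less than $L(\tau-N)$, there is a $T$ such that every prediction (6) satisfies $\mathbb E(s_t-\hat y)^2\ge\mathbb E\,s_t^2-\varepsilon$ for all $t\ge T$.*

*(b) There is a summary of depth $L(\tau-N)$ from which every $s_t$ with $t\ge\tau$ is predicted exactly.*

*Proof.* See Appendix C. ∎

The summary in (b) stores the last inputs without processing them, as a delay line does. Part (a) says that no use of the same memory saves even one more layer.

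The proof has four steps. In Lemmas 1–3, $\varphi$ is any non-constant function of the form (5) that maps $[-2,2]$ into $[-1,1]$. We fix an integer $0\le\ell<L(\tau-N)$ and write

$$J=\{\tau-N,\dots,\tau\},\qquad \mathbf c\cdot\nabla=\sum_{j\in J}c_j\,\frac{\partial}{\partial x_j}.$$

Since $|J|=N+1$, a summary is constant to first order in some direction $\mathbf c$, and this direction is no deeper than the summary. The first lemma says that the teacher's state changes in every such direction. Call an expression in one variable *regular at $\xi_0$* if it is built from the variable and real constants by field operations, $\sqrt{\cdot}$, $\exp$ and $\log$, with all divisors nonzero and all arguments of $\sqrt{\cdot}$ and $\log$ positive at $\xi_0$.

**Lemma 1.** *Fix real $x_2,\dots,x_\tau$. Let $c_j$, $j\in J$, be expressions in $x_1$ of depth at most $\ell$ that are regular at $\xi_0$. If $\mathbf c\cdot\nabla s_\tau=0$ for all $x_1$ near $\xi_0$, then every $c_j$ vanishes near $\xi_0$.*

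*Proof.* See Appendix D. ∎

A student might still come arbitrarily close to such a direction as its weights diverge. The second lemma rules this out.

**Lemma 2.** *Let $\mathbf c(x_1,\dots,x_\tau;\theta)$ be a circuit of depth at most $\ell$ from $x_1$, with $\max_j|c_j|=1$ everywhere. For every $\delta>0$ there is an $\eta>0$ such that $\Pr(|\mathbf c\cdot\nabla s_\tau|<\eta)\le\delta$ for all $\theta$.*

*Proof.* See Appendix E. ∎

It follows that the summary is almost uncorrelated with every rapidly oscillating function of $s_\tau$.

**Lemma 3.** *Let $H$ be a summary of depth at most $\ell$ from $x_1$. For every $\delta>0$ there is a $B\ge1$ such that*

$$\big|\mathbb E\,[\Gamma'(s_\tau)\,g(H)]\big|\le2\delta+B\sup|\Gamma|$$

*for all $\theta$, all Borel $g:\mathbb R^N\to[-1,1]$, and all $\Gamma\in C^1[-1,1]$ with $|\Gamma'|\le2$.*

*Proof.* See Appendix F. ∎

Finally, we choose the teacher so that its later states depend on $s_\tau$ in just this way.

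**Lemma 4.** *For every $L\ge1$ and $0<\gamma<1$ there is a non-constant $\varphi$ of the form (5), mapping $[-2,2]$ into $[-1,1]$, with the following property. If two trajectories start at distinct $s_0,s_0'\in[-1,1]$ and receive the same inputs, then for all $n\ge1$,*

$$\mathbb E\,s_n^2\ge\tfrac12-\gamma,\qquad \mathbb E\,[s_ns_n']\le\gamma+2^{1-n}|s_0-s_0'|^{-1/4}.$$

*Proof.* See Appendix G. ∎

Several of the tools are classical. Bounding real-valued communication by the rank of derivatives goes back to Abelson (1980). Lemma 1 uses Liouville's classification of elementary functions by nesting order (Ritt, 1948), with a derivation argument in the style of Ax (1971) and Rosenlicht (1976). Lemma 4 uses a negative power of the distance between two trajectories, as in the theory of stochastic flows (Baxendale & Stroock, 1988).

### 3.4 Approximation by Bidirectional RNNs

A bidirectional layer runs one cell forward and another backward, and passes both states to the next layer. Since the weights in (6) may depend on the future, the lower bound also applies here.

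**Corollary 1.** *Theorem 1 holds, for every sequence length at least $t$, for students with one or two stacked bidirectional layers whose forward cells have recurrent depth below $\rho(\mathcal A)$. The prediction may be any Borel function of the states at position $t$.*

*Proof.* See Appendix A. ∎

With three or more bidirectional layers, information can cross the cut, return and cross again. Our argument does not cover that case.

## 4 Conclusions

We have shown that delay replaces the layers of a tanh network that lie outside its recurrent loops, but not the layers inside them. Each number in memory postpones one timestep of work. A student whose loop is too shallow falls behind at a constant rate, and any fixed memory eventually runs out. In the count of non-linearities used by Turek et al., delay changes the offset, while the slope is a real limit on what the network can approximate.

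The horizon $T$ comes from a compactness argument, and we give no explicit bound on it. Our results concern real-valued inputs and the gates of Section 3.1, and do not cover finite alphabets or periodic activations. The teacher is also sensitive to small changes of its state. Some failure of stability is necessary, since contractive RNNs are approximated by networks with a finite input window (Miller & Hardt, 2019).

## References

Abelson, H. Lower bounds on information transfer in distributed computations. *J. ACM*, 27, 1980.

Anokhin, I., Obando-Ceron, J., Rish, I., and Risi, S. Temporal recurrence favors fewer layers. arXiv:2609.12531, 2026.

Aschenbrenner, M. and Goldbring, I. Transseries and Todorov–Vernaeve's asymptotic fields. arXiv:1205.1068, 2012.

Ax, J. On Schanuel's conjectures. *Ann. of Math.*, 93, 1971.

Baxendale, P. H. and Stroock, D. W. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*, 80, 1988.

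Brunck, F., Hertrich, C., Ruess, K., Stade, J., and Yehudayoff, A. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

Chung, J., Gulcehre, C., Cho, K., and Bengio, Y. Gated feedback recurrent neural networks. *ICML*, 2015.

Graves, A. Adaptive computation time for recurrent neural networks. arXiv:1603.08983, 2016.

Kung, H. T. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. *J. ACM*, 23, 1976.

Leiserson, C. E. and Saxe, J. B. Retiming synchronous circuitry. *Algorithmica*, 6, 1991.

Levine, Y., Sharir, O., Ziv, A., and Shashua, A. On the long-term memory of deep recurrent networks. arXiv:1710.09431, 2017.

Lizaire, M., Rizvi-Martel, M., Dupuis, É., and Rabusseau, G. On the role of depth in the expressivity of RNNs. *AISTATS*, 2026. arXiv:2604.02201.

Merrill, W., Jiang, H., Li, Y., Lin, A., and Sabharwal, A. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.

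Miller, J. and Hardt, M. Stable recurrent models. *ICLR*, 2019.

Parhi, K. K. and Messerschmitt, D. G. Pipeline interleaving and parallelism in recursive digital filters, I. *IEEE Trans. Acoust. Speech Signal Process.*, 37, 1989.

Pascanu, R., Gulcehre, C., Cho, K., and Bengio, Y. How to construct deep recurrent neural networks. *ICLR*, 2014.

Ritt, J. F. *Integration in Finite Terms*. Columbia University Press, 1948.

Rosenlicht, M. On Liouville's theory of elementary functions. *Pacific J. Math.*, 65, 1976.

Schäfer, A. M. and Zimmermann, H. G. Recurrent neural networks are universal approximators. *ICANN*, 2006.

Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.

Turek, J. S., Jain, S., Vo, V. A., Capotă, M., Huth, A. G., and Willke, T. L. Approximating stacked and bidirectional recurrent architectures with the delayed recurrent neural network. *ICML*, 2020. arXiv:1909.00021.

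van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

van den Dries, L., Macintyre, A., and Marker, D. Logarithmic-exponential power series. *J. London Math. Soc.*, 56, 1997.

Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.

Zhang, S., Wu, Y., Che, T., Lin, Z., Memisevic, R., Salakhutdinov, R., and Bengio, Y. Architectural complexity measures of recurrent neural networks. *NeurIPS*, 2016.

Zilly, J. G., Srivastava, R. K., Koutník, J., and Schmidhuber, J. Recurrent highway networks. *ICML*, 2017.

Zubić, N., Li, Q., Wang, Y., and Scaramuzza, D. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

## A Theorem 1 Proof

We deduce Theorem 1 and Corollary 1 from Theorem 3.

**The teacher.** Choose a simple cycle $v_1\to\dots\to v_L\to v_1$ of total lag $m$ with $L/m=\rho(\mathcal A)$. Take $\varphi$ from Theorem 3. It maps $[-1,1]$ into itself, so it has a fixed point $s^*$ there.

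Place one tanh unit in each of $v_1,\dots,v_{L-1}$, and the last layer of (5) in $v_L$. The edge $v_L\to v_1$ and the bias of $v_1$ form the affine combination in (5). Separate linear units carry $x_t$ along a path from the input to $v_1$, and carry the affine combination along a path from $v_L$ to the output. All other weights are zero. Initialize each unit at the value it takes when the input is constantly $0$ and the state is constantly $s^*$. Then, for a constant $a\ge0$,

$$y_t=s_{t-a},\qquad s_t=\varphi(s_{t-m}+x_t),\qquad s_t=s^*\ \text{ for }t\le0 .$$

For each $i\in\{1,\dots,m\}$, the inputs $x_i,x_{i+m},x_{i+2m},\dots$ drive one copy of (5).

**The student.** Since $D(m\tau)=(r(C)m+o(1))\tau$ and $r(C)m<L$, we can choose $\tau>N$ with $D(m\tau)<L(\tau-N)$. Fix $i$ and regard $\hat{\mathbf h}_{m\tau}$ as a summary of

$$x_i,\ x_{i+m},\ \dots,\ x_{i+m(\tau-1)}.$$

Its parameters are the initial state, the weights and the other inputs up to time $m\tau$. Let $\omega$ consist of all inputs outside the displayed list. Every prediction for a position $t>m\tau$ has the form (6). Theorem 3 gives both inequalities for all large $t$ with $t-a\equiv i \pmod m$. Taking the largest of the $m$ horizons proves Theorem 1. ∎

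**Proof of Corollary 1.** It suffices to treat two layers. Let the summary consist of both forward states at time $m\tau$. The first-layer backward state at time $m\tau+1$ is a function of $\omega$, so we may include it in $\theta(\omega)$. The summary is then a circuit that does not depend on the sequence length. Together with $\omega$, it determines all states after time $m\tau$.

A path from $x_i$ to the summary first follows either the first forward cell, or the first backward cell for at most $m$ steps. It then follows the second forward cell. It makes at most $m\tau+1$ forward steps in total. Its depth is therefore at most $(rm+o(1))\tau$, where $r<L/m$ bounds the recurrent depths of the forward cells. Choose $\tau$ large and conclude as above. ∎

## B Theorem 2 Proof

Statement 2 implies statement 3. If $\rho(\mathcal A)>L$, Theorem 1 with $\varepsilon=1/8$ gives a teacher on which every d-RNN with $L$ micro-steps eventually has error at least $1/4$. Hence statement 3 implies statement 1.

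Suppose $\rho(\mathcal A)\le L$. Give the edge $(u,v,\sigma)$ the length $1-L\sigma$. No cycle has positive length. For a non-input node $v$, let $\pi(v)$ be the greatest length of a walk that ends at $v$ and avoids the input node. The empty walk is allowed. Then $\pi(v)$ is a nonnegative integer, and each edge between non-input nodes satisfies

$$\pi(v)-\pi(u)+L\sigma\ge1 .$$

Number the micro-steps consecutively, so that $\mathbf x_t$ arrives at micro-step $L(t-1)+1$. Compute $\mathbf h^v_t$ at micro-step $L(t-1)+1+\pi(v)$. Its argument $\mathbf h^u_{t-\sigma}$ was computed $\pi(v)-\pi(u)+L\sigma\ge1$ micro-steps earlier. An argument $\mathbf x_{t-\sigma}$ arrived $\pi(v)+L\sigma\ge0$ micro-steps earlier. These gaps do not depend on $t$, so chains of linear units deliver every argument on time. The schedule has period $L$, and the output is available with delay $\lfloor\pi(\mathrm{out})/L\rfloor$.

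It remains to initialize. The values scheduled for indices $t\le0$ do not depend on the input. They may differ from the prescribed values, but only by known constants, and computations with positive index read them only finitely often. Add a finite chain of linear units along which a single $1$ travels and then disappears. It supplies arbitrary extra biases during any fixed number of initial micro-steps, and these cancel the differences. ∎

The same chain initializes the ReLU construction of Section 3.2.1, where linear units are differences of two ReLUs. That construction also needs a predecessor of $\mathbf z_0$. To provide one, append a coordinate $e$ and use the transition $(\mathbf z,e)\mapsto(F(\mathbf z,\mathbf x)+e(\mathbf z_0-F(\mathbf 0,\mathbf 0)),\,0)$. On zero input it maps $(\mathbf 0,1)$ to $(\mathbf z_0,0)$.

## C Theorem 3 Proof

Take $\varphi$ from Lemma 4 with $\gamma=\varepsilon^2/32$. This gives the bound on $\mathbb E\,s_t^2$. For (b), use the $N$ numbers

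$$H=(s_{\tau-N}+x_{\tau-N+1},\ x_{\tau-N+2},\ \dots,\ x_\tau).$$

For (a), clipping $\hat y$ to $[-1,1]$ does not increase the error, so assume $|\hat y|\le1$. Since $\mathbb E(s_t-\hat y)^2\ge\mathbb E\,s_t^2-2\,\mathbb E[s_t\hat y]$, it suffices to prove $\mathbb E[s_t\hat y]\le\varepsilon/2$. Take $B$ from Lemma 3 with $\delta=\varepsilon/16$, and put $\lambda=\varepsilon/(16B)$ and $n=t-\tau$.

Given $\omega$, we have $s_t=F_\omega(s_\tau)$ for a smooth map $F_\omega:[-1,1]\to[-1,1]$. Let $P_\omega$ be an antiderivative of $F_\omega$. With $U$ uniform on $[-1,1]$, define

$$\bar F_\omega(s)=\mathbb E_U\,F_\omega((1-\lambda)s+\lambda U),\qquad \Gamma_\omega(s)=P_\omega(s)-\mathbb E_U\,P_\omega((1-\lambda)s+\lambda U).$$

Then

$$F_\omega=\Gamma_\omega'+(1-\lambda)\bar F_\omega,\qquad |\Gamma_\omega|\le2\lambda,\qquad |\Gamma_\omega'|\le2 .$$

The constant in Lemma 3 is uniform in $\theta$, $g$ and $\Gamma$. We may therefore apply the lemma conditionally on $\omega$, which gives

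$$\mathbb E[s_t\hat y]\le2\delta+2\lambda B+\mathbb E|\bar F_\omega(s_\tau)|=\frac\varepsilon4+\mathbb E|\bar F_\omega(s_\tau)| . \tag{7}$$

For fixed $s$, the quantity $\mathbb E_\omega\bar F_\omega(s)^2$ is the mean product, after $n$ steps, of two trajectories with the same inputs. They start at $(1-\lambda)s+\lambda U$ and $(1-\lambda)s+\lambda U'$, with $U,U'$ independent. Since $\mathbb E|U-U'|^{-1/4}\le2$, Lemma 4 gives

$$\mathbb E_\omega\bar F_\omega(s)^2\le\gamma+2^{2-n}\lambda^{-1/4}.$$

For all large $n$ this is at most $2\gamma=\varepsilon^2/16$, uniformly in $s$. As $s_\tau$ is independent of $\omega$, the last term of (7) is then at most $\varepsilon/4$. ∎

## D Lemma 1 Proof

Write $\xi=x_1$. Let $\mathcal M$ be the field of germs of real meromorphic functions at $\xi_0$. A prime denotes $d/d\xi$, whose constants in $\mathcal M$ are the real numbers. For a rational function $R\in\mathbb R(Z)$, write $\dot R=dR/dZ$.

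Let $\mathcal K$ be a subfield of $\mathcal M$ that contains $\mathbb R$ and is closed under differentiation. Adjoin every $z\in\mathcal M$ with $z'\in\mathcal K$ or $z'\in\mathcal Kz$. Let $\mathcal K^+$ be the set of elements of $\mathcal M$ that are algebraic over the resulting field. It is again a field closed under differentiation.

Let $\mathcal K_0$ consist of the elements algebraic over $\mathbb R(\xi)$, and put $\mathcal K_{i+1}=\mathcal K_i^+$. Regular expressions of depth at most $i$ lie in $\mathcal K_i$. Every element outside $\mathcal K_i$ is transcendental over $\mathcal K_i$.

**Claim.** *Let $z\in\mathcal M$ be transcendental over $\mathcal K$, with $z'\in\mathcal Kz$. Let $R\in\mathbb R(Z)$ be non-constant. If $e\ne0$ and $e'/e=(R(z))'$, then $e\notin\mathcal K^+$.*

Suppose $e\in\mathcal K^+$. Then $e$ is algebraic over a field $E=\mathcal K(z_1,\dots,z_n)$, where $z_1=z$ and each $z_i$ satisfies $z_i'\in\mathcal K$ or $z_i'\in\mathcal Kz_i$. After passing to a maximal algebraically independent subset containing $z$, we may assume that the $z_i$ are algebraically independent over $\mathcal K$. Both $E$ and $E(e)$ are closed under differentiation.

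Let $\Delta=z_1\,\partial/\partial z_1$ on $E$, and extend it to the finite extension $E(e)$. The commutator of $\Delta$ and $d/d\xi$ is a derivation that vanishes on $\mathcal K$ and on every $z_i$. It therefore vanishes on $E(e)$. Consequently,

$$(\Delta e/e)'=\Delta(e'/e)=(\Delta R(z))',$$

and so $\Delta e/e=z\dot R(z)+\kappa$ for a real number $\kappa$. Let $W\in E$ be the norm of $e$, and let $\nu=[E(e):E]$. Taking traces gives $\Delta W/W=\nu(z\dot R(z)+\kappa)$, that is,

$$\dot R(z)=\frac1\nu\,\frac{\partial W/\partial z}{W}-\frac\kappa z .$$

Over the algebraic closure of $\mathcal K(z_2,\dots,z_n)$, the right side is a linear combination of fractions $1/(z-a)$. The derivative of a rational function has no residues, so this combination is zero. Thus $\dot R=0$, a contradiction. The claim follows.

**The teacher's exponentials.** Put $x_{\tau+1}=0$ for convenience. Define

$$a_{L(j-1)+1}=s_{j-1}+x_j,\qquad a_{i+1}=\tanh a_i\quad\text{if }L\nmid i,\qquad e_i=\exp(2a_i).$$

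Each function $\tanh(a+b)$ is rational in $\exp(2a)$. Hence $a_{i+1}=R_i(e_i)$ for $1\le i\le L\tau$, where $R_i\in\mathbb R(Z)$. Every $R_i$ is non-constant, because $\varphi$ is.

We show by induction that $e_i'\in\mathcal K_{i-1}e_i$ and $e_i\notin\mathcal K_{i-1}$. For $i=1$, this is the transcendence of $\exp(2\xi)$ over $\mathbb R(\xi)$. If it holds for $i$, then $e_i\in\mathcal K_i$, and

$$e_{i+1}'/e_{i+1}=(2R_i(e_i))'\in\mathcal K_i .$$

The claim with $\mathcal K=\mathcal K_{i-1}$ gives $e_{i+1}\notin\mathcal K_i$.

Let $p_j$ be the derivative of $\varphi$ evaluated at $s_{j-1}+x_j$. The chain rule gives

$$p_j=\prod_{i=L(j-1)+1}^{Lj}2e_i\dot R_i(e_i),\qquad \frac{\partial s_\tau}{\partial x_j}=p_jp_{j+1}\cdots p_\tau .$$

Each $Z\dot R_i(Z)$ is non-constant, again because $\dot R_i\neq0$ has no residues. The last factor of $p_j$ therefore lies in $\mathcal K_{Lj}\setminus\mathcal K_{Lj-1}$. The other factors are nonzero elements of $\mathcal K_{Lj-1}$. Thus

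$$p_j\in\mathcal K_{Lj}\setminus\mathcal K_{Lj-1}. \tag{8}$$

**The relation.** Suppose $\sum_{j\in J}c_j\,p_j\cdots p_\tau=0$, with $c_j\in\mathcal K_\ell$ not all zero. Let $i$ be the largest index with $c_i\ne0$. At least two coefficients are nonzero, so $i-1\ge\tau-N$. Dividing by $p_i\cdots p_\tau$ gives

$$c_i+p_{i-1}A=0,\qquad A=\sum_{j\in J,\ j<i}c_j\,p_j\cdots p_{i-2}.$$

Here $A\ne0$, since $c_i\ne0$. Both $\ell$ and $L(i-2)$ are smaller than $L(i-1)$. Hence $p_{i-1}=-c_i/A\in\mathcal K_{L(i-1)-1}$, which contradicts (8). ∎

## E Lemma 2 Proof

We use two sets of published facts.

**O-minimality** (Wilkie, 1996; van den Dries, 1998). The structure $\mathbb R_{\exp}=(\mathbb R,+,\times,<,\exp)$ is o-minimal. Our circuits, the teacher and its derivatives are definable in it. In a definable family of subsets of $\mathbb R$, each set is a union of a uniformly bounded number of points and intervals. In a definable family of functions of one variable, each function is piecewise monotone, with a uniformly bounded number of pieces. Boundaries of definable sets have measure zero.

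**Transseries** (van den Dries et al., 1997). The field $\mathbb T$ of logarithmic-exponential series is an elementary extension of $\mathbb R_{\exp}$ that contains positive infinitesimals. Its elements are formal series $f=\sum_{\mathfrak m}f_{\mathfrak m}\mathfrak m$ with real coefficients. The monomials $\mathfrak m$ form an ordered multiplicative group, and each support is reverse well-ordered. Every support is countable (Aschenbrenner & Goldbring, 2012).

Write $f=f_\infty+f_1+f_o$ for the parts of $f$ on monomials greater than, equal to and smaller than $1$. Then $\exp(f_\infty)$ is a monomial, every monomial arises in this way, and

$$\exp f=\exp(f_\infty)\,e^{f_1}\sum_{n\ge0}f_o^{\,n}/n!. \tag{9}$$

A nonzero series has the form $f=a\mathfrak m(1+u)$, with $a$ real and $u$ infinitesimal. Its reciprocal, and for $a>0$ its square root and logarithm, are obtained from the usual power series in $u$. In particular,

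$$\log f=\log\mathfrak m+\log a+\sum_{n\ge1}(-1)^{n-1}u^n/n. \tag{10}$$

In all these sums, each monomial receives finitely many contributions.

**Step 1: tracking coefficients.** The *hereditary coefficients* of $f$ are its coefficients, the coefficients of $\log\mathfrak m$ for each $\mathfrak m$ in its support, those of the logarithms of the monomials occurring there, and so on. They form a countable set.

Let $E\subseteq\mathbb R$ be a field closed under square roots of positive elements. Let $\mathbb T_E$ be the set of series whose hereditary coefficients lie in $E$. It is a vector space over $E$. Therefore

$$G_E=\{\mathfrak m:\log\mathfrak m\in\mathbb T_E\}$$

is a group closed under square roots. A series belongs to $\mathbb T_E$ exactly when its coefficients lie in $E$ and its support lies in $G_E$.

The series formulas show that $\mathbb T_E$ is closed under field operations and square roots of positive elements. It also contains the values $0$ and $1$ of the step gate. If $f\in\mathbb T_E$, then $f_\infty\in\mathbb T_E$, so $\exp(f_\infty)\in G_E$. By (9) and (10), both $\exp$ and $\log$ map $\mathbb T_E$ into $\mathbb T_{E'}$, whenever $E'\supseteq E$ contains the exponentials of the elements of $E$ and the logarithms of its positive elements.

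**Step 2: passing to a limit.** Suppose the lemma fails for some $\delta$. By Fubini's theorem, for every $\eta>0$ there are $\theta$ and $x_2,\dots,x_\tau\in[-1,1]$ such that

$$\{x_1\in[-1,1]:|\mathbf c\cdot\nabla s_\tau|<\eta\}$$

has length greater than $2\delta$. These sets have at most $M$ components, for some fixed $M$. Each of them therefore contains an interval $[a,a+\delta/M]$ with $a\in[-1,1]$.

The existence of such $\theta,x_2,\dots,x_\tau,a$ for every $\eta>0$ is a first-order statement, so it holds in $\mathbb T$. Apply it with $\eta$ infinitesimal, and fix the resulting elements of $\mathbb T$. The interval $[a,a+\delta/M]$ contains a nondegenerate real interval $I$.

For a bounded series $f$, let $\bar f=f_1$ be the real number infinitely close to it. The functions $\partial_js_\tau$ are continuous. Hence, for every $\xi\in I$,

$$\sum_{j\in J}\bar c_j(\xi)\,\partial_js_\tau(\xi,\bar x_2,\dots,\bar x_\tau)=0,\qquad \max_j|\bar c_j(\xi)|=1. \tag{11}$$

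**Step 3: the limit is no deeper.** Consider $\theta$, $x_2,\dots,x_\tau$, the constants of the circuit, and the values of all gates not reachable from $x_1$. Their hereditary coefficients generate a countable field $F$, which does not depend on $\xi$.

Let $E_0(\xi)$ be the closure of $F\cup\{\xi\}$ under field operations and square roots of positive elements. Obtain $E_{i+1}(\xi)$ by adjoining the exponentials of the elements of $E_i(\xi)$ and the logarithms of its positive elements, and closing again.

By Step 1 and induction along the circuit, a gate of depth at most $i$ from $x_1$ has its value in $\mathbb T_{E_i(\xi)}$. So $\bar c_j(\xi)\in E_\ell(\xi)$. In other words, $\bar c_j(\xi)$ is the value at $\xi$ of an expression of depth at most $\ell$, with constants in $F$, that is regular at $\xi$.

There are only countably many tuples of such expressions. One tuple therefore serves for an uncountable set $S\subseteq I$. Choose $\xi_0\in S$ that is an accumulation point of $S$. The expressions are analytic near $\xi_0$, so the linear relation in (11) holds for them identically near $\xi_0$. They do not all vanish at $\xi_0$. This contradicts Lemma 1. ∎

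## F Lemma 3 Proof

**A direction that the summary does not see.** Extend the circuit $H$ so that it computes its partial derivatives in $x_j$, $j\in J$, by the chain rule. Give step gates derivative zero. Do the same for division, square root and logarithm wherever our conventions set their value to zero. This requires no new $\exp$ or $\log$ gate.

The resulting matrix has $N$ rows and $N+1$ columns. Gaussian elimination, with step gates to select pivots, produces a nonzero vector $\mathbf c$ in its kernel. Normalize it so that $\max_j|c_j|=1$. The circuit for $\mathbf c$ still has depth at most $\ell$ from $x_1$.

Take $\eta$ from Lemma 2. Let $\chi$ be the indicator of $|\mathbf c\cdot\nabla s_\tau|\ge\eta$. Define $\mathbf v=\mathbf c/(\mathbf c\cdot\nabla s_\tau)$ where $\chi=1$, and $\mathbf v=0$ elsewhere. Then $|v_j|\le1/\eta$ and $\Pr(\chi=0)\le\delta$.

Let $\Omega_\theta$ be the set of points of $(-1,1)^\tau$ near which $\chi$ is constant and every input and gate has constant sign ($-$, $0$ or $+$). These open sets form a definable family. Each has full measure, since its complement lies in finitely many boundaries of definable sets. On $\Omega_\theta$, both $H$ and $\mathbf v$ are analytic, and the computed derivatives are the true ones. Thus

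$$\mathbf v\cdot\nabla H=0,\qquad \mathbf v\cdot\nabla s_\tau=\chi\qquad\text{on }\Omega_\theta. \tag{12}$$

By o-minimality, there is an $M$, independent of $\theta$, with the following property. Apart from finitely many points, every line parallel to an axis meets $\Omega_\theta$ in at most $M$ open intervals on which all coordinates of $H$ and $\mathbf v$ are monotone.

**Integration by parts.** First suppose that $g$ is $C^1$ with compact support. Put $\Psi=\Gamma(s_\tau)g(H)$. By (12),

$$\mathbf v\cdot\nabla\Psi=\chi\,\Gamma'(s_\tau)\,g(H).$$

Each $\partial_j\Psi$ is integrable. Indeed, on one of the intervals above, monotonicity of the $H_k$ bounds $\int|\partial_j(g\circ H)|\,dx_j$ by $N\sup|\nabla g|$ times the diameter of the support of $g$. We may therefore integrate the terms $v_j\partial_j\Psi$ separately, each in its own variable first.

On one interval, integration by parts gives

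$$\Big|\int v_j\,\partial_j\Psi\,dx_j\Big|\le2\sup|v_j\Psi|+\sup|\Psi|\int|\partial_jv_j|\,dx_j\le\frac{4\sup|\Gamma|}{\eta},$$

because $v_j$ is monotone and bounded by $1/\eta$. Sum over the intervals and over $j\in J$, and recall that each input has density $1/2$. This gives

$$\big|\mathbb E[\chi\,\Gamma'(s_\tau)g(H)]\big|\le\frac{2(N+1)M}{\eta}\sup|\Gamma| .$$

The event $\chi=0$ contributes at most $2\delta$.

The constants do not depend on $g$. Every Borel $g$ with $|g|\le1$ is a limit, in $L^1$ of the law of $H$, of compactly supported $C^1$ functions bounded by $1$. The inequality passes to the limit. ∎

## G Lemma 4 Proof

We first study $\varphi_0(u)=\sin(K(u+3)^2)$ for $K\ge1$, and then replace it by a network. Throughout, $s,s'\in[-1,1]$ and $x$ is uniform on $[-1,1]$. Put

$$\alpha=\tfrac K2\big[(s+x+3)^2+(s'+x+3)^2\big],\qquad \beta=\tfrac K2\big[(s+x+3)^2-(s'+x+3)^2\big],\qquad \nu=K|s-s'| .$$

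The derivative $\partial_x\alpha$ is increasing and lies in $[2K,10K]$. The function $\beta$ is affine in $x$, with slope $\pm\nu$. We have

$$\varphi_0(s+x)-\varphi_0(s'+x)=2\cos\alpha\sin\beta, \tag{13}$$

$$\varphi_0(s+x)\,\varphi_0(s'+x)=\tfrac12(\cos2\beta-\cos2\alpha). \tag{14}$$

**Step 1: small gaps.** For $s\ne s'$ and any function $\varphi$, define

$$Q_\varphi(x)=\frac{\varphi(s+x)-\varphi(s'+x)}{\min(1,\nu)} .$$

Let $0<\lambda\le1$. If $|\cos\alpha|\le\lambda$, then $\alpha$ lies within $\pi\lambda/2$ of a zero of the cosine. At most $20K/\pi+2$ zeros are relevant, and each contributes probability at most $\pi\lambda/(4K)$. Hence $\Pr(|\cos\alpha|\le\lambda)\le8\lambda$. In the same way,

$$\Pr\big(|\sin\beta|\le\lambda\min(1,\nu)\big)\le\Big(\frac{2\nu}\pi+2\Big)\frac{\pi\lambda\min(1,\nu)}{2\nu}\le5\lambda .$$

Together with (13), these bounds give

$$\Pr(|Q_{\varphi_0}|\le\lambda)\le13\sqrt\lambda\qquad\text{for all }\lambda>0. \tag{15}$$

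**Step 2: correlations.** Integration by parts gives $|\mathbb E\cos2\alpha|\le1/K$. Direct integration gives $|\mathbb E\cos2\beta|\le1/\nu$ when $\nu>0$.

Put $C_0=79$. Choose $a\in(0,1)$ with $2C_0a^{1/4}\le\gamma/2$. Then fix

$$K\ge\max\{(2C_0)^4,\ 4/(a\gamma)\}.$$

By (14),

$$\mathbb E\,\varphi_0(s+x)^2\ge\tfrac12-\tfrac\gamma4,\qquad \mathbb E[\varphi_0(s+x)\varphi_0(s'+x)]\le\tfrac\gamma4\quad\text{if }|s-s'|\ge a. \tag{16}$$

**Step 3: replacing $\varphi_0$ by a network.** Functions of the form (5) are dense in $C^4[-2,2]$. To see this, note that they form a vector space whose closure contains the constants and all derivatives in $b$ of $\tanh(\tanh^{\circ(L-1)}(u)+b)$. At $b=0$, these derivatives are polynomials in $\tanh^{\circ L}(u)$ of degrees $1,2,3,\dots$. Polynomials are dense in $C^4$, and $\tanh^{\circ L}$ is a diffeomorphism onto its image.

For any $\kappa>0$, by approximating a slightly shrunken copy of $\varphi_0$, we can thus find a non-constant $\varphi$ of the form (5) with

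$$|\varphi|\le1\ \text{ on }[-2,2],\qquad \|\varphi-\varphi_0\|_{C^4[-2,2]}\le\kappa/2 .$$

Then $\|Q_\varphi-Q_{\varphi_0}\|_{C^3[-1,1]}\le\kappa$ for all $s\ne s'$. We now choose $\kappa$ so that a form of (15) survives.

The divided difference $(\varphi_0(s+x)-\varphi_0(s'+x))/(s-s')$ extends smoothly to $s=s'$. Its zeros in $x$ have order at most two. For $s\ne s'$ this follows from (13), and for $s=s'$ the zeros of $\varphi_0'$ on $[-2,2]$ are simple. The function $Q_{\varphi_0}$ is this divided difference times a factor whose absolute value lies in $[1/K,2]$. By compactness, there is a $\zeta>0$, depending only on $K$, such that

$$\max\big(|Q_{\varphi_0}|,|Q_{\varphi_0}'|,|Q_{\varphi_0}''|\big)\ge3\zeta\qquad\text{for all }s\ne s'\text{ and all }x .$$

Let $\kappa<\zeta$. The same maximum for $Q_\varphi$ is at least $2\zeta$, and the first three derivatives of $Q_\varphi$ are bounded in terms of $K$. So $[-1,1]$ splits into a number of intervals bounded in terms of $K$, on each of which one of $|Q_\varphi|,|Q_\varphi'|,|Q_\varphi''|$ stays at least $\zeta$.

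For $\lambda<\zeta$, the set $\{|Q_\varphi|\le\lambda\}$ has length at most $6\sqrt{\lambda/\zeta}$ in each of these intervals. This is immediate in the first two cases. In the third case, $|Q_\varphi'|\le\sqrt{\lambda\zeta}$ holds only on an interval of length at most $2\sqrt{\lambda/\zeta}$, and each of the two remaining intervals contributes at most the same length. Consequently,

$$\Pr(|Q_\varphi|\le\lambda)\le C_K\sqrt\lambda\qquad\text{for }\lambda<\zeta,$$

where $C_K$ depends only on $K$.

Now fix $\kappa<\min(\zeta,\gamma/4)$ with $C_K\kappa^{1/6}\le1$. For $\lambda\le\kappa$, the last bound is at most $\lambda^{1/3}$. For $\kappa<\lambda\le1$, (15) gives the bound $13\sqrt{2\lambda}$. So $\Pr(|Q_\varphi|\le\lambda)\le26\lambda^{1/3}$ for all $0<\lambda\le1$, and

$$\mathbb E|Q_\varphi|^{-1/4}\le1+26\int_1^\infty u^{-4/3}\,du=C_0 .$$

By the choice of $K$,

$$\mathbb E|\varphi(s+x)-\varphi(s'+x)|^{-1/4}\le C_0(1+\nu^{-1/4})\le C_0+\tfrac12|s-s'|^{-1/4}. \tag{17}$$

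Also, since $\kappa<\gamma/4$, the bounds (16) hold for $\varphi$ with $\gamma/2$ in place of $\gamma/4$.

**Step 4: iteration.** The first bound in (16), applied to $\varphi$, gives $\mathbb E\,s_n^2\ge\frac12-\gamma$.

Put $V_n=|s_n-s_n'|^{-1/4}$. By (17), $\mathbb E\,V_n\le2^{-n}V_0+2C_0$. Markov's inequality gives

$$\Pr(|s_{n-1}-s_{n-1}'|<a)\le a^{1/4}(2^{1-n}V_0+2C_0)\le2^{1-n}V_0+\gamma/2 .$$

On this event, $s_ns_n'\le1$. Off this event, the conditional mean of $s_ns_n'$ is at most $\gamma/2$. Therefore $\mathbb E[s_ns_n']\le\gamma+2^{1-n}V_0$. ∎
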